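# On the Number of Rounds of ϵ-sensitivity Analysis Needed to Recover the Optimal Partition Region

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ϵ-sensitivity analysis answers a change of costs in a linear program with a new ϵ-optimal solution, to which it can be applied again. We ask how many such rounds are needed to reach every cost vector that has the original optimal partition. A round may change several coefficients, and the intermediate costs may be chosen freely. Our results hold in the limit along strictly feasible solutions in a wide neighborhood of the central path, with ϵ tending to zero more slowly than the duality gap.

First, we show that some fixed number of rounds suffices if and only if every sign constraint that is active on the whole optimal face defines a facet. Next, under this condition, we determine the worst case. If the dual optimal face has dimension σ, it is one round for σ = 0, two rounds for σ = 1, and σ rounds for σ ≥ 2. Under the same condition, four rounds suffice for minimum cost flow problems. In general, however, deciding whether three rounds suffice is NP-hard.

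Keywords: Linear programming, Sensitivity analysis, Interior-point method, Degeneracy, Optimal partition

## 1. INTRODUCTION

Sensitivity analysis of the costs asks for which objective functions a given solution remains optimal. At a nondegenerate vertex, one basis gives the answer. At a degenerate vertex, the answer is the union of the regions of all its bases, and a single basis can be misleading (Jansen *et al.* [10]). The optimal partition, used by Adler and Monteiro [1], describes the region without reference to a basis.

Kim, Park, and Park [11] proposed ϵ-sensitivity analysis, which keeps an interior primal solution and corrects the dual solution by weighted least squares. They proved that its region converges to the basis region under nondegeneracy. Park, Kim, and Park [13] extended this to some degenerate cases, and showed that it can fail under simultaneous primal and dual degeneracy. Yıldırım and Todd [14, 15] studied the related Newton correction. Its region converges to a symmetrized optimal partition region under nondegeneracy or a special kind of degeneracy, and satisfies a weaker estimate in general. All these results concern one correction. In the study of warm starts, Yıldırım and Wright [16] and Gondzio and Grothey [7] combine corrections with further interior-point steps, and their estimates depend on the size of the perturbation.

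Since the output of ϵ-sensitivity analysis is a valid input for it, one may ask whether repetition recovers what degeneracy has taken away. We answer this question with a necessary and sufficient condition and a sharp bound on the number of rounds. The bound depends only on the dimension of the dual optimal face, and not on the size of the perturbation or on a condition number. As in [13], the results concern a limit in which the duality gap restriction becomes inactive. Unlike [13], we allow a round to change the whole cost vector.

Our starting point is that a round multiplies the dual slack, componentwise, by a rescaled primal feasible solution. Componentwise products of linear spaces and other varieties have been studied in algebraic geometry [2, 4]. Here all factors must be positive, and so the face structure of the feasible region governs the answer.

Section 2 defines repeated ϵ-sensitivity analysis and describes its limit. Section 3 determines the worst-case number of rounds. Section 4 treats network problems, and shows that the number of rounds can equal the chromatic number of a given graph. Section 5 concludes the paper.

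## 2. REPEATED ϵ-SENSITIVITY ANALYSIS

We work with the pair

$$(P):\ \min\{c^Tx \mid Ax=b,\ x\ge 0\},\qquad (D):\ \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\},$$

where $A\in\Re^{m\times n}$ has rank $m$. We assume throughout that there is a feasible solution with $x>0$ and $s>0$. Such a solution is called *interior*, and it is *ϵ-optimal* if $x^Ts\le\epsilon$.

**Definition 1. (Round)** *Let $(\bar x,y,s)$ be an ϵ-optimal interior solution for the current cost vector, and let $D^2=\mathrm{diag}\{\bar x_j/s_j\}$. A round adds a vector $\Delta$ to the costs, keeps $\bar x$, and replaces $(y,s)$ by*

$$\hat y=y+(AD^2A^T)^{-1}AD^2\Delta,\qquad \hat s=s+F\Delta,\qquad F=I-A^T(AD^2A^T)^{-1}AD^2 .$$

*It is permitted if $\hat s>0$ and $\bar x^T\hat s\le\epsilon$. The region $R_q$ at an ϵ-optimal interior solution $(\bar x,\bar y,\bar s)$ is the set of cost vectors reached from $c$ by $q$ permitted rounds.*

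For $\Delta=\theta e_k$ this is the update of [11, 13]. The matrix $D$ is recomputed after each round, so $q$ counts the factorizations of $AD^2A^T$. Since $\Delta=0$ is permitted, $R_q\subseteq R_{q+1}$.

Let the columns of a matrix $U$ form a basis of the null space of $A$, and let $a_j^T$ be the $j$-th row of $U$.

**Lemma 1.** *A vector $c'$ belongs to $R_q$ if and only if there are positive feasible solutions $x^1,\dots,x^q$ of $(P)$ such that the vectors given by*

$$s^t_j=\bar s_j\prod_{\tau=1}^{t}\frac{x_j^\tau}{\bar x_j},\qquad t=1,\dots,q, \tag{1}$$

*satisfy $\bar x^Ts^t\le\epsilon$ for all $t$, and $U^Ts^q=U^Tc'$.*

**Proof.** In a round, put $x=\bar x+D^2F\Delta$. Since $AD^2F=0$, we have $Ax=b$. Moreover $\hat s_j=s_jx_j/\bar x_j$, so $\hat s>0$ exactly when $x>0$. Together with dual feasibility, this proves necessity.

Conversely, let $s^0=\bar s$, and in round $t$ take $\Delta=s^t-s^{t-1}=D^{-2}(x^t-\bar x)$. Then $F\Delta=\Delta$, so the round produces $s^t$. The final cost differs from $c'$ by a vector in the range of $A^T$. As $FA^T=0$, this vector can be absorbed in the last round. □

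Let $(B,N)$ be the optimal partition, so that $B$ indexes the variables that are positive in some optimal solution. We exclude the trivial case $N=\emptyset$. Define

$$C=\mathrm{cone}\{a_j\mid j\in N\},\qquad L=\mathrm{span}\,C,\qquad K=\{u\mid a_j^Tu\ge0,\ j\in N\}.$$

Let $K_+$ be the part of $K$ on which all these inequalities are strict. It is nonempty because $(P)$ has a positive feasible solution, and hence $C$ is pointed. The dimension of the dual optimal face is

$$\sigma=m-\mathrm{rank}\,A_B=|N|-\dim L .$$

The cost vectors whose optimal partition is $(B,N)$ form the *optimal partition region*

$$\Omega=\{c'\mid U^Tc'\in \mathrm{ri}\,C\},$$

where ri denotes the relative interior. An optimal solution $x^*$ with $x^*_B>0$ remains optimal for $c'$ exactly when $c'\in\mathrm{cl}\,\Omega$. If $x^*$ is a vertex, then $\mathrm{cl}\,\Omega$ is the union of the regions of its bases, and σ is the number of zero basic variables.

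**Definition 2. (Exactness)** *A sequence of $\epsilon_r$-optimal interior solutions $(\bar x^r,\bar y^r,\bar s^r)$, with $\mu_r=(\bar x^r)^T\bar s^r/n$, is admissible if*

$$\epsilon_r\to0,\qquad \epsilon_r/\mu_r\to\infty,\qquad \bar x^r_j\bar s^r_j\ge\gamma\mu_r\ \text{ for all } j,r$$

*with some constant $\gamma>0$. Let $R_q^r$ be the corresponding regions. We say that $q$ rounds are exact for the sequence if each $c'\in\Omega$ belongs to $R^r_q$ for all sufficiently large $r$.*

For example, central solutions with $\mu_r\to0$ and $\epsilon_r=\sqrt{\mu_r}$ are admissible from some index on. An admissible sequence is bounded, and its limit points are strictly complementary (Güler and Ye [8]). Since $\gamma\le\bar x_j^r\bar s_j^r/\mu_r\le n$, every subsequence has a further subsequence on which

$$\bar x^r\to x^*,\quad \bar s^r\to s^*,\quad \bar x^r_N/\mu_r\to\xi,\quad \bar s^r_B/\mu_r\to\zeta,\qquad x_B^*,\ s_N^*,\ \xi,\ \zeta>0. \tag{2}$$

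For positive weights $w=(w_j)_{j\in N}$, put

$$\Phi_w(u^1,\dots,u^q)=\sum_{j\in N}w_j\Big(\prod_{t=1}^q a_j^Tu^t\Big)a_j,\qquad H_q(w)=\Phi_w(K_+\times\dots\times K_+).$$

The set $H_q(w)$ lies in $\mathrm{ri}\,C$ and is invariant under positive scaling. When all $u^t\in K_+$, the derivative of $\Phi_w$ with respect to $u^1$ is a positive combination of the matrices $a_ja_j^T$, $j\in N$. Its range is therefore $L$.

Lemma 2 records a standard stability property. Theorem 3 uses it to show that $H_q(w)$ describes the limit of $R_q^r$.

**Lemma 2.** *Let continuous maps $f_r$ between Euclidean spaces converge uniformly near $p$ to a continuously differentiable map $f$ whose derivative at $p$ is surjective. Then any given neighborhood of $p$ contains a solution of $f_r(z)=f(p)$ for all large $r$.*

**Proof.** Restrict the maps to an affine subspace through $p$ on which $f$ has a local inverse $\psi$. For large $r$, the map $z\mapsto\psi(f(p)+f(z)-f_r(z))$ sends a small closed ball around $p$ into itself. Brouwer's theorem gives a fixed point, which is a solution. □

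**Theorem 3.** *Let an admissible sequence satisfy (2), and let $w_j=s_j^*/\xi_j^q$ for $j\in N$.*

*(i) If $U^Tc'\in H_q(w)$, then $c'\in R_q^r$ for all large $r$.*

*(ii) If $c^r\in R_q^r$ and $c^r\to c'$, then $U^Tc'\in\mathrm{cl}\,H_q(w)$.*

**Proof.** (i) Write $U^Tc'=\Phi_w(\hat u^1,u^2,\dots,u^q)$ with all arguments in $K_+$. For $u^1$ near $\hat u^1$ and $v\in L^\perp$ near zero, put

$$x^1=x^*+U(v+\mu_ru^1),\qquad x^t=x^*+\mu_rUu^t\quad(t\ge2).$$

These are positive feasible solutions for large $r$. The vectors (1) satisfy $s_N^t=O(1)$ and $s_B^t=O(\mu_r)$. Hence all gaps are $O(\mu_r)$, and eventually they are at most $\epsilon_r$.

Let Π be the orthogonal projection onto $L$, and define

$$f_r(u^1,v)=\big(\Pi U^Ts^q,\ \mu_r^{-1}(I-\Pi)U^Ts^q\big)\in L\times L^\perp .$$

Only indices in $B$ contribute to the second component. By (2), the maps $f_r$ converge uniformly near $(\hat u^1,0)$ to

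$$f(u^1,v)=\Big(\Phi_w(u^1,\dots,u^q),\ (I-\Pi)\sum_{j\in B}\zeta_j\big(1+a_j^Tv/x_j^*\big)a_j\Big).$$

Since $U^T\bar s^r=U^Tc\in L$, we have $(I-\Pi)\sum_{j\in B}\zeta_ja_j=0$. Thus $f(\hat u^1,0)=(U^Tc',0)$.

The derivative of the first component of $f$ in $u^1$ has range $L$. The derivative of the second in $v$ is positive definite on $L^\perp$, because a vector of $L^\perp$ orthogonal to all $a_j$, $j\in B$, satisfies $Uv=0$. Lemma 2 now gives $U^Ts^q=U^Tc'$ for suitable $(u^1,v)$, and Lemma 1 applies.

(ii) Take $x^t$ and $s^q$ from Lemma 1. The gap is at most $\epsilon_r$, so $s_B^q\to0$ and $\sum_{j\in N}s_j^qa_j\to U^Tc'$. Taking the inner product with a vector of $K_+$ shows that $s_N^q$ is bounded.

Write $x^t=x^*+\mu_rUu^t$, so that $u^t\in K_+$. For $j\in N$ we have $s_j^q=w_j^r\prod_ta_j^Tu^t$, where $w_j^r=\bar s_j^r(\mu_r/\bar x_j^r)^q\to w_j$. Hence

$$\Phi_w(u^1,\dots,u^q)=\sum_{j\in N}(w_j/w_j^r)\,s_j^q\,a_j\to U^Tc'. \qquad □$$

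Passing to subsequences, we obtain two criteria.

* If $H_q(w)=\mathrm{ri}\,C$ for every $w>0$, then $q$ rounds are exact for every admissible sequence.
* If $q$ rounds are exact for some admissible sequence, then $\mathrm{cl}\,H_q(w)=C$ for some $w>0$.

By (ii), all limit points of the regions lie in $\mathrm{cl}\,\Omega$. Exactness therefore implies that $R_q^r$ converges to $\mathrm{cl}\,\Omega$. As $c\in\Omega$, it also implies that $\{\theta\mid c+\theta e_k\in R_q^r\}$ converges to the full interval on which $x^*$ remains optimal.

It is essential that $\bar x$ is kept fixed. The Newton correction of [14] also replaces $\bar x$ by $\bar x-D^2F\Delta$, whose nonnegativity forces $\hat s\le2s$. A fixed number of such corrections reaches only a bounded part of $C$, and so is never exact.

## 3. THE NUMBER OF ROUNDS UNDER GENERAL DEGENERACY

We say that the *facet condition* holds if each inequality $x_j\ge0$, $j\in N$, defines a facet of the feasible region of $(P)$. Different inequalities may define the same facet. Near $x^*$ the feasible region coincides with $x^*+UK$, and $C$ is the dual cone of $K$. The condition therefore says that each $a_j$, $j\in N$, spans an extreme ray of $C$.

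Lemma 4 gives our lower bounds, and Lemmas 5–7 give the upper bounds.

**Lemma 4.** *Suppose that $q$ rounds are exact for some admissible sequence, and let $a_j$, $j\in N$, span an extreme ray of $C$. Then there are $u^1,\dots,u^q\in K$ such that $a_j^Tu^t>0$ for all $t$, and such that each $a_l$, $l\in N$, outside this ray is orthogonal to some $u^t$.*

**Proof.** Choose $w$ with $\mathrm{cl}\,H_q(w)=C$, and a finite set that generates the cone $K$. Evaluating $\Phi_w$ at all $q$-tuples of generators gives finitely many vectors of $C$. By multilinearity, the closed cone that they generate contains $H_q(w)$, so it equals $C$. One of them, say $\Phi_w(u^1,\dots,u^q)$, is therefore a positive multiple of $a_j$.

The coefficients $w_l\prod_ta_l^Tu^t$ of this vector are nonnegative. By extremality they vanish outside the ray, and one of them is positive on the ray. □

Now let $V$ be any finite set of vectors that span distinct extreme rays of the pointed cone they generate. Define $K_+$, $\Phi_w$ and $H_q(w)$ from $V$ as before. Put $\sigma(V)=|V|-\mathrm{rank}\,V$. Let $\rho(V)$ be the least $q\ge1$ such that $H_q(w)=\mathrm{ri\,cone}\,V$ for all $w>0$. The same equality then holds for larger $q$, since additional factors can be absorbed into $w$.

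Rescaling the vectors also changes only the weights. We may thus regard $V$ as the vertex set of a polytope in a hyperplane missing the origin, and we identify faces with their vertex sets.

**Lemma 5.** *(i) If $V=G\cup\{a\}$ with $G\ne\emptyset$ and $a\notin\mathrm{span}\,G$, then $\rho(V)\le\rho(G)$. If $V$ is linearly independent, then $\rho(V)=1$.*

*(ii) If $V$ is the disjoint union of nonempty faces $G_1,\dots,G_p$, then $\rho(V)\le\sum_i\rho(G_i)$.*

**Proof.** (i) The value of each linear function at $a$ can be chosen independently of its values on $G$. The second assertion follows by induction from the case of one vector.

(ii) Let $q_i=\rho(G_i)$, which we may assume finite. Choose a linear function $h_i$ that vanishes on $G_i$ and is positive on $V\setminus G_i$. Given $w>0$ and $g\in\mathrm{ri\,cone}\,V$, write $g=\sum_ig_i$ with $g_i\in\mathrm{ri\,cone}\,G_i$. For $a_j\in G_i$, put

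$$w_j'=w_j\prod_{k\ne i}(a_j^Th_k)^{q_k}>0 .$$

There are vectors $\hat u^{i,1},\dots,\hat u^{i,q_i}$, positive on $G_i$, that represent $g_i$ with the weights $w'$. For $u^{i,t}$ near $\hat u^{i,t}$, we have, uniformly as $\eta\downarrow0$,

$$\eta^{-1}\Phi_w\Big(\big(h_i+\eta^{1/q_i}u^{i,t}\big)_{i,t}\Big)\ \longrightarrow\ \sum_{i=1}^p\ \sum_{a_j\in G_i}w_j'\Big(\prod_{t=1}^{q_i}a_j^Tu^{i,t}\Big)a_j .$$

At $\hat u$ the limit equals $g$, and its derivative has range $\sum_i\mathrm{span}\,G_i=\mathrm{span}\,V$. By Lemma 2, the left-hand side takes the value $g$ for small η. All its arguments then lie in $K_+$, and the factor $\eta^{-1}$ can be absorbed into one of them. □

One polytope requires a different argument.

**Lemma 6.** *If $V$ is a pentagon, then $\rho(V)\le2$.*

**Proof.** Number the vertices cyclically modulo 5. Let $h_j$ vanish on $a_j,a_{j+1}$ and be positive on the other vertices. Move a pair of vectors along the two segments

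$$(h_{j+1},h_{j+3})\ \to\ (h_{j+2},h_{j+3})\ \to\ (h_{j+2},h_{j+4}).$$

The coefficients of $a_{j+2},a_{j+3},a_{j+4}$ in $\Phi_w$ vanish throughout. That of $a_j$ is positive on the first segment, and that of $a_{j+1}$ is positive on the second. Hence the radial projection of $\Phi_w$ onto the pentagon travels from $a_j$ to $a_{j+1}$ within their edge.

Joining these paths for $j=1,\dots,5$ gives a loop of pairs whose image winds once around the boundary. Contract the loop linearly to $(h,h)$ with $h\in K_+$. By invariance of the winding number, the image passes through every interior point of the pentagon. After the initial moment both arguments lie in $K_+$, which proves the lemma. □

Define

$$q^*(0)=1,\qquad q^*(1)=2,\qquad q^*(\sigma)=\sigma\quad(\sigma\ge2).$$

We will use the standard fact that the vertices of a polytope lying in an open half-space induce a connected subgraph. In particular, so do the vertices outside a proper face. See [17] for the underlying monotone path argument, and for vertex figures and Gale transforms.

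**Lemma 7.** *For every $V$, we have $\rho(V)\le q^*(\sigma(V))$.*

**Proof.** For a facet $G$, write $W=V\setminus G$. Then

$$\sigma(V)=\sigma(G)+|W|-1,\qquad \rho(V)\le\rho(G)+|W|-1. \tag{3}$$

If $|W|=1$, the inequality is Lemma 5(i). Otherwise $W$ contains an edge, and we apply Lemma 5(ii) to $G$, this edge, and the remaining single vertices. Induction on the dimension gives $\rho(V)\le\sigma(V)+1$.

Suppose that $V$ has the least dimension among polytopes with $\sigma(V)\ge2$ and $\rho(V)=\sigma(V)+1$. Every facet $G$ then has the following properties.

(a) $\sigma(G)\le1$.

(b) $W$ contains neither two disjoint edges nor a triangular face.

Indeed, if (a) fails, minimality and (3) give $\rho(V)\le\sigma(V)$. If (b) fails, $W$ splits into $|W|-2$ simplex faces, and Lemma 5 gives the same bound.

*Case 1: $\sigma(V)=2$.* Let $\nu=|V|$, and take a Gale transform $p_1,\dots,p_\nu\in\Re^2$. Thus the linear dependences of $V$ are the vectors $(p_j^Ty)_j$, and the vectors $(a_j^Tu)_j$ are the solutions $x$ of $\sum_jx_jp_j=0$. If the $p_j$ outside a subset of $V$ positively span $\Re^2$, that subset is a simplex face. This is because those $p_j$ admit a dependence with positive coefficients, and no nonzero dependence of $V$ is supported on the subset.

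By (a), $V$ is not a pyramid, so no $p_j$ is zero. Each nonzero dependence of $V$ has at least two positive coefficients, because the $a_j$ span distinct extreme rays of a pointed cone. Hence every open half-plane bounded by a line through the origin contains at least two of the $p_j$. Order their angles as $\alpha_1\le\dots\le\alpha_\nu$, and put $\alpha_{j+\nu}=\alpha_j+2\pi$. Then $\alpha_{j+2}-\alpha_j<\pi$ for all $j$, and summation gives $\nu\ge5$.

If $\nu=5$, then $V$ is a pentagon and Lemma 6 applies. If ν is even, color the vectors alternately with two colors. If $\nu\ge7$ is odd, some $j$ satisfies $\alpha_{j+3}-\alpha_j\le6\pi/\nu<\pi$. In that case give $p_{j+1}$ and $p_{j+2}$ the same color, and alternate elsewhere.

In each color class all consecutive angular gaps are less than π, so both classes positively span $\Re^2$. Hence $V$ splits into two simplex faces. For every ν we have obtained $\rho(V)\le2$, a contradiction.

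*Case 2: $\sigma(V)\ge3$.* By (3) and (a), $|W|\ge3$ for every facet. Being connected and without two disjoint edges, $W$ induces a star or a cycle of length three.

Suppose that it induces such a cycle. Take a generic linear function that is larger on $W$ than on $G$, and let $z$ be the lowest vertex of $W$. Exactly two edges rise from $z$. By the connectivity fact applied to the vertex figure at $z$, they lie in a common two-dimensional face. The lowest vertex of this face is $z$, so the face is $W$, contrary to (b). Thus *the complement of every facet induces a star*.

Fix $G$, and let $W$ have center $z$ and leaves $\ell_1,\ell_2,\dots$. For $i=1,2$, choose a facet $G_i$ that contains $\ell_i$ but not $z$. The set $G_i\cap W$ is the complement in $G_i$ of the face $E_i=G_i\cap G$. It is therefore connected, and so equals $\{\ell_i\}$. Hence $G_i$ is a pyramid over the ridge $E_i$, and $\ell_i$ is adjacent to every vertex of $E_i$. A ridge lies in only two facets, so $E_1\ne E_2$.

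If $|W|\ge4$, choose $v\in E_2\setminus E_1$. The edges $v\ell_2$ and $z\ell_3$ are disjoint and avoid $G_1$, contrary to (b). Consequently every facet misses exactly three vertices, and has $\sigma(G)=1$. Since $G_1$ misses $z$ and $\ell_2$, the set $G\setminus E_1$ is a single vertex $v$.

Some facet $E$ of $G$ misses exactly two vertices $v',v''$ of $G$. Indeed, by (3) none misses more, and if all missed only one, then $G$ would be a simplex. The vertices $v',v''$ are adjacent by connectivity. Also $v\in E$, since otherwise $E$ would be properly contained in $E_1$. Hence $v',v''\in E_1$. The same argument gives $v',v''\in E_2$.

Let $G'$ be the other facet of $V$ through $E$. It misses $v'$, $v''$ and exactly one vertex of $W$. As $G'\cap W$ is connected, that vertex is a leaf $\ell_i$. But $v',v'',\ell_i$ are pairwise adjacent, so the complement of $G'$ is not a star. This is a contradiction. □

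We can now prove the main result.

**Theorem 8.** *Let σ be the dimension of the dual optimal face.*

*(i) If the facet condition holds, then $q^*(\sigma)$ rounds are exact for every admissible sequence. In this case one round is exact if and only if $C$ is simplicial.*

*(ii) If the facet condition fails, then no fixed number of rounds is exact for any admissible sequence.*

*(iii) For every $\sigma\ge1$, there is a problem satisfying the facet condition for which $q^*(\sigma)-1$ rounds are not exact for any admissible sequence.*

**Proof.** (i) If $a_l=\beta a_j$ with $\beta>0$, we may delete $a_l$ and add $\beta^{q+1}w_l$ to $w_j$ without changing $\Phi_w$. Doing so repeatedly leaves a set $V$ with one vector on each extreme ray and with $\sigma(V)\le\sigma$. Lemma 7 and Theorem 3 give the bound.

If $C$ is simplicial, then $\rho(V)=1$. Conversely, Lemma 4 with $q=1$ gives, for each vector of $V$, a linear function that is positive on it and zero on the others. So $V$ is linearly independent.

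(ii) Suppose that $a_l$, $l\in N$, is not on an extreme ray. Write it as a nonnegative combination of extreme generators, and let $a_j$ have a positive coefficient. The vectors of Lemma 4 would then satisfy $a_l^Tu^t>0$ for all $t$, which is impossible.

(iii) Let $d=\max\{\sigma,3\}$. Minimize the sum of all variables subject to $x\ge0$ and

$$x_{d+i}=2\sum_{l\le d,\ l\ne i}x_l-x_i,\qquad i=1,\dots,\sigma .$$

The only optimal solution is zero, so the dual optimal face has dimension $m=\sigma$. Each variable can vanish while all the others are positive. To see this, set $x_1,\dots,x_d$ equal to one, except that $x_l=0$ or $x_i=2(d-1)$. Thus the facet condition holds, and $C$ has $d+\sigma$ extreme rays in dimension $d$. By (i), one round is not exact.

If $x_{d+i}=x_{d+k}=0$ with $i\ne k$, then $x_i\ge2x_k\ge4x_i$, and it follows that $x=0$. Apply Lemma 4 with $j=1$. Each $Uu^t$ is a nonzero feasible solution, so it vanishes in at most one of the last σ coordinates. Hence $q\ge\sigma$. □

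When the facet condition fails, only the uniform bound is lost. Let an admissible sequence satisfy (2), and let $c'\in\Omega$. As in Birch's theorem [3], the function $\sum_{j\in N}s_j^*\xi_j\exp(a_j^Tv/\xi_j)-(U^Tc')^Tv$ is coercive on $L$ and has a positive definite Hessian there. Its minimizer satisfies $\sum_{j\in N}s_j^*\exp(a_j^Tv/\xi_j)a_j=U^Tc'$. Since $\bar x_N^r/\mu_r$ lies in the range of $U_N$, there is a vector $\bar u$ with $a_j^T\bar u=\xi_j$ for $j\in N$. With the weights of Theorem 3,

$$\Phi_w(\bar u+v/q,\dots,\bar u+v/q)=\sum_{j\in N}s_j^*\Big(1+\frac{a_j^Tv}{q\,\xi_j}\Big)^qa_j .$$

Letting $q\to\infty$, we see from Lemma 2 and Theorem 3 that $c'$ is eventually reached in a number of rounds that depends on $c'$.

As an illustration of Theorem 8, consider

$$\min\{x_1+x_2+x_3+x_4\mid x_1+x_2-x_3-x_4=0,\ x\ge0\}.$$

Here $\sigma=1$, and the central solutions are $\bar x=\mu(1,1,1,1)^T$, $\bar s=(1,1,1,1)^T$. When $c_1$ is changed by θ, the solution $x^*=0$ remains optimal for $\theta\ge-2$. One round gives only $-4/3<\theta<4$.

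Given $\theta>-2$, take a small $\eta>0$, and put $\alpha=\sqrt{2+\theta-\eta}$ and $\beta=\sqrt{2-\eta}$. Choose $\delta,\delta'>0$ with $\delta+\delta'=\alpha+\beta$ and $\delta\delta'=\eta$. In Lemma 1, the feasible solutions

$$x^1=\mu(\alpha,\beta,\delta,\delta')^T,\qquad x^2=\mu(\alpha,\beta,\delta',\delta)^T$$

give $s^2=(2+\theta-\eta,\ 2-\eta,\ \eta,\ \eta)^T$. This is a dual slack for $c+\theta e_1$, and both gaps are $O(\mu)$.

## 4. THE NUMBER OF ROUNDS FOR PROBLEMS DEFINED BY GRAPHS

In this section we first consider minimum cost flow problems, in which $A$ is the node-arc incidence matrix of a connected digraph with one row deleted. Their degeneracy σ can be arbitrarily large.

We use Edmonds' theorem [5]: if every nonempty set of nodes not containing a given root is entered by at least two arcs, then there are two arc-disjoint spanning arborescences directed away from the root. Combining inward and outward arborescences in all pairs is an idea used for network design in [9, 12].

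**Theorem 9.** *The following hold for every admissible sequence.*

*(i) For a minimum cost flow problem satisfying the facet condition, four rounds are exact.*

*(ii) For a $\nu\times\nu$ assignment problem with $\nu\ge3$ and a unique optimal solution, two rounds are exact and one round is not.*

**Proof.** (i) Form $V$ as in the proof of Theorem 8. Let Γ be the digraph obtained by contracting all arcs that do not correspond to $V$. The vectors $(a_j^Tu)_{a_j\in V}$ are exactly the circulations of Γ.

If $G$ is a set of arcs such that $\Gamma-G$ is strongly connected, then $G$ is a simplex face. It is a face because $\Gamma-G$ carries a positive circulation. It is linearly independent because $\Gamma-G$ contains a spanning tree, so that arbitrary values on $G$ extend to a circulation.

The digraph Γ is connected and carries a positive circulation, so it has no bridge. Each arc $j$ is a vertex of the polytope $V$, so $\Gamma-j$ also carries a positive circulation. Hence $\Gamma-j$ is strongly connected for every $j$.

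Fix a root. Edmonds' theorem gives arc-disjoint outward arborescences $O_1,O_2$ and, after reversal, arc-disjoint inward arborescences $I_1,I_2$. The four spanning subgraphs $O_i\cup I_k$ are strongly connected, and each arc is absent from at least one of them. Assigning every arc to a subgraph that omits it partitions $V$ into at most four simplex faces. Lemma 5 and Theorem 3 finish the proof.

(ii) Contracting the optimal assignment gives the complete digraph on ν nodes. Let $G_1$ be a directed Hamiltonian cycle, and let $G_2$ consist of all other arcs. Since $\nu\ge3$, the set $G_2$ contains the reversed cycle. Deleting either set therefore leaves a strongly connected digraph.

As above, each of $G_1$ and $G_2$ is linearly independent and consists of all the generators in a face of $C$. So the generators span distinct extreme rays, and $\rho(V)\le2$. Finally $\sigma(V)=\nu-1>0$, so $C$ is not simplicial, and Theorem 8(i) excludes one round. □

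For the assignment problem, two rounds thus recover in the limit the union of the regions of all $2^{\nu-1}\nu^{\nu-2}$ bases of the optimal vertex. For general problems, the least number of rounds is hard to find.

**Theorem 10.** *From a simple graph with at least one edge and chromatic number χ, one can construct in polynomial time a linear program that satisfies the facet condition and has the following property. For every admissible sequence, $q$ rounds are exact if and only if $q\ge\chi$. Hence deciding whether three rounds are exact is NP-hard.*

**Proof.** Introduce a coordinate $u_0$, a coordinate $u_i$ for each node $i$, and a coordinate $u_e$ for each edge $e=\{i,k\}$. Let the rows of $U$ be the linear forms

$$u_i,\qquad u_0-u_i,\qquad u_e,\qquad 3u_0-2u_i-2u_k-u_e .$$

Choose $A$ of full row rank whose null space is the range of $U$. Let $b=0$, and let all costs be one. Then $N$ contains all indices. The point with $u_0=1$, all $u_i=1/4$ and all $u_e=1$ gives a positive feasible solution, and $y=0$ gives $s>0$.

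Let $J_1,\dots,J_\chi$ be the classes of a proper coloring, and put $J_{\chi+1}=J_1$. For $p=1,\dots,\chi$, define a point $h_p$ as follows. Set $u_0=1$. Set $u_i=1$ on $J_p$, $u_i=0$ on $J_{p+1}$, and $u_i=1/4$ elsewhere. Then $\delta_e=3-2u_i-2u_k$ is positive for every edge. Set $u_e=0$ if $p=1$, $u_e=\delta_e$ if $p=2$, and $u_e=\delta_e/2$ otherwise.

Each $h_p$ lies in $K$, and every form vanishes at exactly one of these points. The forms vanishing at $h_p$ include at most one for each node and one for each edge, so they are linearly independent. Hence the forms span distinct extreme rays and split into χ simplex faces. By Lemma 5 and Theorem 3, χ rounds are exact.

Conversely, suppose that $q$ rounds are exact, and apply Lemma 4 to one of the forms $u_e$. We obtain $q$ nonzero points of $K$ such that each form $u_0-u_i$ vanishes at one of them. Color node $i$ by such a point.

If adjacent nodes had the same color, the fourth form of their edge would equal $-u_0-u_e$ at that point. Since $u_0,u_e\ge0$ on $K$, this forces $u_0=0$, and then $u=0$. The coloring is therefore proper, and $q\ge\chi$. The last assertion follows from the NP-completeness of 3-colorability [6]. □

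## 5. CONCLUSION

We have shown that repeated ϵ-sensitivity analysis forms componentwise products of primal feasible solutions. Along admissible sequences, a fixed number of rounds recovers the optimal partition region exactly when the facet condition holds. In that case the worst-case number is $q^*(\sigma)$. For a unique nondegenerate optimal solution this gives one round, in agreement with [11, 13]. For a unique degenerate one, the rounds recover the union of the regions of all its bases.

These are existence results. The intermediate costs depend on the target, and so does the accuracy required of the starting solution. We do not claim that the rounds can be found faster than the perturbed problem can be solved. We also leave open whether the constant four for network problems is best possible.
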